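# FROM MINIMIZATION TO CONVERGENCE AND TIKHONOV SELECTION FOR UNIFORMLY DAMPED GRADIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider differential and difference equations of arbitrary order driven by the gradient of a convex function. The coefficients may depend on time and may be chosen adaptively. They must form a compact shift-invariant family with uniform damping and positive gain. We assume that, in one fixed dimension, the function values tend to the minimum for every convex function that has a minimizer and an $L$-Lipschitz gradient. We prove that this qualitative property forces a uniform descent inequality. Consequently the trajectories converge, the error in value is $o(1/t)$, and Tikhonov regularization selects the minimal norm solution for every nonnegative, vanishing, nonintegrable parameter. For prescribed constant or periodic coefficients the same holds in Hilbert space, with weak convergence in the unregularized case.

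*2020 Mathematics Subject Classification.* 90C25, 65K05, 34D05.

*Key words and phrases.* Minimizing model; Fletcher–Reeves iteration; heavy ball; Tikhonov regularization; converse Lyapunov theorem.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $\mathcal F_L(H)$ be the class of convex functions on $H$ with $L$-Lipschitz gradient. For $f\in\mathcal F_L(H)$ we study the problem

$$\min_{x\in H}f(x). \tag{1.1}$$

We write $f_*$ for the infimum and $X_*$ for the set of minimizers. If $X_*\ne\emptyset$, then $x_*$ is its element of minimal norm.

As continuous versions of the Fletcher–Reeves iteration, Hajba [13] studied the systems

$$\dot x=\alpha(t)p,\qquad \dot p=-\nabla f(x+\chi\alpha(t)p)+\beta(t)p, \tag{1.2}$$

with $\chi=1$ (the general model) or $\chi=0$ (the simplified model). He calls a model *minimizing* if the function values tend to $f_*$, and *convergent* if the trajectories tend to points of $X_*$. His aim was to construct models that have both properties and reach $x_*$. For this he added the Tikhonov term $\frac12\lambda(t)\|x\|^2$ to $f$.

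These properties have usually been established for one equation at a time. First-order equations are treated in [8, 17], the heavy ball with friction in [1, 2], and equations of order three and four in [22, 23]. Each proof uses estimates designed for the equation at hand. The passage from values to trajectories can be difficult: for Nesterov's method it was made only recently [6, 15].

In this article we show that, for a large class of models in $\mathbb R^n$, the first property implies the others. The class is defined by conditions (H1)–(H3) below, which require compactness of the coefficients, uniform damping and positive gain. If such a model minimizes every function in $\mathcal F_L(\mathbb R^n)$ that has a minimizer, then it is convergent, its error is uniformly $O(1/t)$, and its regularization converges to $x_*$. We assume no rate, no boundedness of trajectories and no Lyapunov function.

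The class contains equations of any order, momentum iterations, safeguarded conjugate gradient iterations, and gradient methods with periodic long steps such as those of [12]. It does not contain models with vanishing friction [7], in particular Nesterov's method with momentum tending to one.

The closest general results that we know are of two kinds. First, multipliers and semidefinite programming give sufficient conditions for the convergence of whole families of methods [9, 18, 21], and a search for cycles can disprove convergence [10]. Kharitenko and Scherer [16] proved that the multiplier test is exact for a uniform gain bound over all dimensions, when the linear part is stable and time-invariant. Our hypothesis is qualitative and may concern a single dimension. Second, for a compact family of linear iterations, convergence to zero is automatically uniform and exponential [5].

We borrow the compactness idea behind the latter result, but it does not apply directly. The class of convex functions with minimizers is not closed under rescaling limits, because the minimizers may escape to infinity. Our main step shows that each escape produces a new direction constraining all gradients along the limit trajectory. In $\mathbb R^n$ this can happen only finitely many times. In Hilbert space we use an averaging argument instead, which needs periodic coefficients.

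## 2. Differential and difference equation models of minimization

Time runs over $[0,\infty)$ or over $\{0,1,2,\dots\}$. In discrete time, $\dot z(t)$ means $z(t+1)-z(t)$, the integral $\int_s^t$ means $\sum_{s\le\tau<t}$, and intervals consist of integers. With this convention, (1.2) with $\chi=1$ is the Fletcher–Reeves recursion itself.

Let $m\ge0$. The state consists of $x\in H$ and $p\in H^m$, and satisfies

$$
\begin{gathered}
\dot x=A(t)p-\theta(t)g,\qquad \dot p=B(t)p-b(t)g,\\
y=x+\ell(t)p,\qquad g=\nabla f(y)+e(t).
\end{gathered}\tag{2.1}
$$

Here $A,\ell$ are real row vectors, $b$ is a real column vector, $B$ is a real $m\times m$ matrix, $\theta$ is a scalar, and $e$ is a continuous perturbation. The coefficient function $\omega=(A,\theta,B,b,\ell)$ belongs to a nonempty set $\Omega$ of continuous functions. We assume the following.

**(H1)** $\Omega$ is compact for locally uniform convergence and invariant under the shifts $\omega\mapsto\omega(s+\cdot)$, $s\ge0$. In particular, the coefficients are uniformly bounded.

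**(H2)** The transition matrix of $\dot p=B(t)p$ satisfies $\|\Phi(t,s)\|\le M\exp(-\nu(t-s))$ for $t\ge s$, with $M,\nu>0$ independent of $\omega$.

Put

$$r(t)=\int_t^\infty A(\tau)\Phi(\tau,t)\,d\tau,\qquad u=x+r(t)p.$$

The point $u$ is where $x$ would come to rest if $g$ were switched off. The function $r$ is uniformly bounded and depends continuously on $\omega$, locally uniformly in $t$. We have $\dot r=-A-rB$ in continuous time, and $r(t)=A(t)+r(t+1)(I+B(t))$ in discrete time. Hence

$$\dot u=-a(t)g, \tag{2.2}$$

where the *gain* $a(t)$ is $\theta(t)+r(t)b(t)$ or $\theta(t)+r(t+1)b(t)$, respectively.

**(H3)** There is $a_0>0$ such that $a(t)\ge a_0$ for all $\omega$ and $t$.

An adaptive choice of the coefficients is described by a *rule*. This is a set $\mathcal R$ of triples $(\omega,p,g)$ of continuous functions, with $\omega\in\Omega$, that has the following properties:

- It is invariant under shifts and under $(\omega,p,g)\mapsto(\omega,\rho p,\rho g)$, $\rho>0$.
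- It is closed, among such triples, for locally uniform convergence of $\omega,p$ together with $L^2_{\rm loc}$ convergence of $g$.

A *model* is a pair $(\Omega,\mathcal R)$ satisfying these assumptions. It has *no rule* if $\mathcal R$ contains all triples. A *perturbed trajectory* is a solution of (2.1) with $(\omega,p,g)\in\mathcal R$, and a *trajectory* is one with $e=0$. A model is *periodic* if it has no rule and $\Omega$ consists of the shifts of one periodic, possibly constant, function. A periodic model makes sense in every Hilbert space.

We call a model **$L$-minimizing on $H$** if $f(y(t))\to f_*$ along every trajectory of every $f\in\mathcal F_L(H)$ with $X_*\neq\emptyset$.

For all models we use the same two functions,

$$E=f(u)+\|p\|^2,\qquad \sigma=\big(\|\nabla f(u)\|^2+\|p\|^2\big)^{1/2}.$$

In general $E$ is not monotone. In the next lemma, $C$ depends only on $\Omega$ and $L$, and $C_T$ also depends on $T$.

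**Lemma 2.1.** *Along every perturbed trajectory of $f\in\mathcal F_L(H)$,*

$$
\begin{gathered}
\|x-u\|+\|y-u\|+\|\nabla f(y)\|\le C\sigma,\qquad \sigma\le C(\|\nabla f(y)\|+\|p\|),\\
|f(x)-E|+|f(y)-E|\le C\sigma^2 .
\end{gathered}\tag{2.3}
$$

*For $s\le t\le s+T$,*

$$\sigma(t)^2+\|u(t)-u(s)\|^2+|E(t)-E(s)|\le C_T\Big(\sigma(s)^2+\int_s^t\|e\|^2\Big). \tag{2.4}$$

*For every $z\in H$,*

$$\langle\nabla f(y),z-u\rangle\le f(z)-E+C\sigma^2, \tag{2.5}$$

$$\big(\|u-z\|^2\big)^{\displaystyle\cdot}\le2a\,(f(z)-E)+2a\langle e,z-u\rangle+C(\sigma^2+\|e\|^2). \tag{2.6}$$

*Proof.* We use the standard inequalities

$$0\le f(w')-f(w)-\langle\nabla f(w),w'-w\rangle\le\tfrac L2\|w'-w\|^2. \tag{2.7}$$

Since $\|x-u\|+\|y-u\|\le C\|p\|$, they and the Lipschitz condition give (2.3).

Put $D(t)=\|u(t)-u(s)\|+\|p(t)-p(s)\|$. Then $\sigma(t)\le\sigma(s)+CD(t)$, and

$$D(t)\le C\int_s^t\big(\sigma(s)+D(\tau)+\|e(\tau)\|\big)\,d\tau.$$

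Gronwall's lemma and (2.7) give (2.4).

Next, apply (2.7) with $w=y$ and $w'=z,u$. This gives

$$\langle\nabla f(y),z-u\rangle\le f(z)-f(u)+\tfrac L2\|u-y\|^2,$$

which implies (2.5). By (2.2), the left side of (2.6) equals $2a\langle g,z-u\rangle$, with an additional term $a^2\|g\|^2$ in discrete time. So (2.6) follows from (2.5). □

If $X_*\ne\emptyset$, then $\|\nabla f\|^2\le2L(f-f_*)$, and therefore

$$\sigma^2\le C(E-f_*). \tag{2.8}$$

If moreover $f(y(t))\to f_*$ along a trajectory, then $g\to0$, and $p\to0$ by (H2). In that case (2.3) gives

$$\sigma(t)\to0,\qquad E(t)\to f_*. \tag{2.9}$$

The next lemma creates a minimizer without changing a given trajectory. It is a version of the extension constructions in [3, 20].

**Lemma 2.2.** *Let $L>0$, $f\in\mathcal F_L(H)$ and $\varphi=f-\|\nabla f\|^2/(2L)$. Let $K\subset H$ be nonempty. Suppose that $K$ is bounded, or that $\varphi$ attains its infimum over $K$. Then there is $\tilde f\in\mathcal F_L(H)$ that has a minimizer and satisfies $\tilde f=f$ and $\nabla\tilde f=\nabla f$ on $K$.*

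*Proof.* Let $S\subset H\times\mathbb R$ be the convex hull of the points $(y-\nabla f(y)/L,\ \varphi(y))$, $y\in K$. Define

$$\tilde f(w)=\inf_{(z,\tau)\in S}\big\{\tau+\tfrac L2\|w-z\|^2\big\}.$$

By (2.7), each generating point $(z,\tau)$ satisfies $f(z+h)\le\tau+\frac L2\|h\|^2$ for all $h$. Convex combinations preserve this property. Hence $\tilde f\ge f$, with equality on $K$.

The function $\tilde f$ is convex and locally bounded, so it is continuous. The function $\frac L2\|\cdot\|^2-\tilde f$ is a supremum of affine functions, so it is convex. These properties imply $\tilde f\in\mathcal F_L(H)$ [4, Theorem 18.15]. Each point of $K$ minimizes $\tilde f-f$, so the gradients agree there.

If $K$ is bounded, then $S$ is bounded, so $\tilde f$ is coercive and has a minimizer. If $y$ minimizes $\varphi$ over $K$, then $y-\nabla f(y)/L$ minimizes $\tilde f$. □

We call a perturbed trajectory *normalized* if $u(0)=0$, $f(0)=0$ and $\sigma(0)=1$. If $\rho=\sigma(s)>0$, we *normalize at time $s$* by passing to

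$$w\mapsto\frac{f(u(s)+\rho w)-f(u(s))}{\rho^2},\qquad \frac{x(s+\cdot)-u(s)}\rho,\qquad\frac{p(s+\cdot)}\rho,\qquad\frac{e(s+\cdot)}\rho .$$

The result is a normalized perturbed trajectory of the same model, with the same $L$. Differences of values of $E$ are divided by $\rho^2$.

**Lemma 2.3.** *Consider normalized perturbed trajectories of functions $f_k\in\mathcal F_L(H_k)$, with $\int_0^t\|e_k\|^2\to0$ for every $t$.*

1. *Suppose that $H_k=\mathbb R^n$. Along a subsequence, $\omega_k,f_k,\nabla f_k,x_k,p_k$ converge locally uniformly. The limit is a normalized trajectory of some $\hat f\in\mathcal F_L(\mathbb R^n)$.*
2. *Suppose that the model is periodic. Let $\hat H$ be the ultraproduct of the $H_k$ along a free ultrafilter, and let $[w_k]$ denote the class of a bounded sequence. Then $\hat f([w_k])=\lim f_k(w_k)$ belongs to $\mathcal F_L(\hat H)$ and has gradient $[\nabla f_k(w_k)]$. The curve $([x_k(t)],[p_k(t)])$ is a normalized trajectory of $\hat f$.*

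*In both cases $E_k(t)$ and $\sigma_k(t)$ tend to the corresponding quantities of the limit. In (2), limits are taken along the ultrafilter.*

*Proof.* We have $f_k(0)=0$ and $\|\nabla f_k(0)\|\le1$. So $f_k$ and $\nabla f_k$ are uniformly bounded and uniformly Lipschitz on balls. By Lemma 2.1, on bounded intervals the functions $x_k,p_k$ are uniformly bounded and their derivatives are bounded in $L^2$. Hence they are equicontinuous.

For (1), apply (H1) and the Arzelà–Ascoli theorem, and pass to the limit in the integral form of (2.1). The functions $g_k$ converge in $L^2_{\rm loc}$, so the limit obeys the rule.

For (2), the inequalities (2.7) and the Lipschitz bound pass to the limit. This proves the assertions on $\hat f$. Apart from the terms containing $e_k$, whose integrals tend to zero, the right sides of the equations are equicontinuous on bounded intervals. Their integrals are therefore approximated by Riemann sums uniformly in $k$. So the integral equations hold in $\hat H$, with coefficient function $\lim\omega_k\in\Omega$. □

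## 3. Convergence theorems for minimizing models

**Theorem 3.1.** *Let $L>0$, and let a model satisfying (H1)–(H3) be $L$-minimizing on $H$. Assume one of the following:*

- **(A)** *$H=\mathbb R^n$;*
- **(B)** *$H$ is infinite-dimensional and the model is periodic.*

*Then there are an integer $T\ge1$ and constants $C,c>0$, depending only on the model, on $L$, and in case (A) on $n$, such that the following hold for every $f\in\mathcal F_L(H)$. In (2)–(5) we assume $X_*\neq\emptyset$.*

1. *For every perturbed trajectory and every $s$, there is $t\in[s+1,s+T]$ with*
$$E(t)\le E(s)-\frac{\sigma(s)^2}{T}+T\int_s^t\|e\|^2. \tag{3.1}$$

2. *Along every trajectory, $x(t)$ converges to a point of $X_*$, weakly in case (B). Moreover $p,\dot x,\dot p\to0$ in norm.*

3. *Along every trajectory, $f(x(t))-f_*=o(1/t)$ and*
$$f(x(t))-f_*\le\frac{CR^2}{1+t},\qquad R^2=\operatorname{dist}(x(0),X_*)^2+\|p(0)\|^2.$$
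*The same estimates hold for $f(y(t))$.*

4. *If $\|\nabla f\|^2\ge2\mu(f-f_*)$ with $0<\mu\le L$, then $f(x(t))-f_*\le CR^2\exp(-c\mu t)$ along every trajectory.*

5. *Let $\lambda\ge0$ be continuous, with $\lambda(t)\to0$ and $\int_0^\infty\lambda=\infty$. Along every perturbed trajectory with*
$$e(t)=\lambda(t)\big(y(t)+d(t)\big),\qquad\|d(t)\|=o\big(1+\|y(t)\|\big),$$
*we have $x(t)\to x_*$ and $p,\dot x,\dot p\to0$, all in norm.*

For $d=0$, statement (5) describes the model applied to $f+\frac12\lambda(t)\|\cdot\|^2$. The term $d$ allows errors in the gradient.

The proof rests on the following notion. A trajectory of $f\in\mathcal F_L$, where $f$ need not have a minimizer, is **stalled** if

$$\sigma(0)>0\qquad\text{and}\qquad E(t)\ge E(0)\quad\text{for all }t\ge1.$$

We first show that a minimizing model has no stalled trajectories. We then derive (1)–(5) from this fact alone.

**Lemma 3.2.** *Let the model be $L$-minimizing on a Hilbert space, and consider a stalled trajectory of $f\in\mathcal F_L$ in that space. Then $f$ has no minimizer, and $(u,p)$ is unbounded.*

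*Proof.* If $f$ had a minimizer, then (2.8) would give $E(0)>f_*$, whereas $E(t)\to f_*$ by (2.9). This is impossible for a stalled trajectory.

If $(u,p)$ were bounded, we could apply Lemma 2.2 to the set of all points $u(t)$ and $y(t)$. The same curve would then be a stalled trajectory of $\tilde f$, which has a minimizer. □

Along a stalled trajectory, the point $z=u(0)$ satisfies $f(z)\le E(0)\le E(t)$ for $t\ge1$. So (2.5) and (2.6) give

$$\langle g,z-u\rangle\le C\sigma^2,\qquad\big(\|u-z\|^2\big)^{\displaystyle\cdot}\le C\sigma^2\qquad(t\ge1). \tag{3.2}$$

### 3.1. General models in finite dimension

**Proposition 3.3.** *If a model is $L$-minimizing on $\mathbb R^n$, then no function in $\mathcal F_L(\mathbb R^n)$ has a stalled trajectory.*

*Proof.* For $j\ge0$, let $(P_j)$ be the following statement: there are a stalled trajectory and unit vectors $\xi_1,\dots,\xi_j$ such that

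$$\langle\xi_i,\xi_l\rangle\le0\quad(i\ne l),\qquad\langle g(t),\xi_i\rangle\le0\quad\text{for all }t\text{ and }i. \tag{3.3}$$

We show that $(P_j)$ implies $(P_{j+1})$. The vectors in (3.3) have mutual distances at least $\sqrt2$, and the unit sphere is compact. So $(P_j)$ is false for large $j$, and it will follow that $(P_0)$ is false.

Take a trajectory as in $(P_j)$. Put $z=u(0)$ and $Q(t)=\|u(t)-z\|+\|p(t)\|$. By Lemma 3.2, $Q$ is unbounded.

*Step 1. For every integer $k\ge1$ there is $s_k\ge1$ such that*

$$Q(s_k)\ge k,\qquad E(t)>E(s_k)-\frac{\sigma(s_k)^2}k\quad\text{for all }t\in[s_k+1,s_k+k]. \tag{3.4}$$

Suppose that this fails for some $k$. By (3.2) and (2.4), there is $C_k>0$ with

$$\|u(t)-z\|^2\le\|u(s)-z\|^2+C_k\sigma(s)^2\qquad(1\le s\le t\le s+k).$$

Put

$$V=\|u-z\|^2+kC_k\,(E-E(0)).$$

Both terms are nonnegative for $t\ge1$. Starting from $t_0=1$, define times $t_i$ as follows.

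- If $Q(t_i)\ge k$, choose $t_{i+1}\in[t_i+1,t_i+k]$ with $E(t_{i+1})\le E(t_i)-\sigma(t_i)^2/k$. Then $V(t_{i+1})\le V(t_i)$.
- If $Q(t_i)<k$, put $t_{i+1}=t_i+1$. By (2.4), $V(t_{i+1})$ is at most a constant independent of $i$.

Thus $V(t_i)$ is bounded. It follows that $u(t_i)$ and $E(t_i)$ are bounded, and hence so are $p(t_i)$ and $\sigma(t_i)$. The gaps $t_{i+1}-t_i$ lie in $[1,k]$, so (2.4) shows that $Q$ is bounded. This contradiction proves (3.4).

*Step 2. Rescaling.* The strict inequality in (3.4), together with (2.4), forces $\sigma(s_k)>0$. Normalize at $s_k$, and mark the resulting objects by the index $k$. By Lemma 2.3, a subsequence converges to a normalized trajectory of some $\hat f\in\mathcal F_L(\mathbb R^n)$. This trajectory is stalled by (3.4). Its gradients satisfy $\langle\hat g(t),\xi_i\rangle\le0$ for $i\le j$.

In the new coordinates the point $z$ becomes

$$z_k=\frac{z-u(s_k)}{\sigma(s_k)}.$$

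Suppose that $z_k$ has a bounded subsequence. Since $k\le Q(s_k)\le(\|z_k\|+1)\sigma(s_k)$, we have $\sigma(s_k)\to\infty$ along it. Therefore

$$\nabla f_k(z_k)=\frac{\nabla f(z)}{\sigma(s_k)}\to0.$$

A cluster point of $z_k$ then minimizes $\hat f$, contrary to Lemma 3.2. Hence $\|z_k\|\to\infty$.

*Step 3. The new direction.* Along a further subsequence, $z_k/\|z_k\|$ tends to a unit vector $\xi_{j+1}$. After rescaling, the first inequality in (3.2) reads

$$\langle g_k(t),z_k-u_k(t)\rangle\le C\sigma_k(t)^2\qquad(t\ge0).$$

Fix $t$, divide by $\|z_k\|$ and let $k\to\infty$. We obtain $\langle\hat g(t),\xi_{j+1}\rangle\le0$.

For $i\le j$, (2.2), (H3) and (3.3) give

$$\langle z-u(s_k),\xi_i\rangle=\int_0^{s_k}a(t)\langle g(t),\xi_i\rangle\,dt\le0.$$

Hence $\langle\xi_{j+1},\xi_i\rangle\le0$. So the limit trajectory satisfies $(P_{j+1})$. □

### 3.2. Periodic models in Hilbert space

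In infinite dimension the preceding induction need not stop. We use direct sums of time shifts instead. Such averaging was applied to periodic signals in [11, 16]. Here we apply it to an unbounded trajectory.

**Proposition 3.4.** *Let a periodic model be $L$-minimizing on one infinite-dimensional Hilbert space $H$. Then no function in $\mathcal F_L$, on any Hilbert space, has a stalled trajectory.*

*Proof.* The model is $L$-minimizing on every Hilbert space. Indeed, a trajectory, its gradients $g(t)$ and one minimizer lie in a separable closed subspace. Identify this subspace with a subspace of $H$, and compose the restriction of $f$ with the orthogonal projection. Neither the trajectory nor the minimum value changes.

Suppose that there is a stalled trajectory in a space $H'$. Let $P\ge1$ be a period of the coefficients, and put

$$h_j=\sigma(jP),\qquad S_N=\sum_{j=0}^{N-1}h_j^2 .$$

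If $S_N$ were bounded, then $\sigma$ would be bounded and square integrable by (2.4). By (3.2), $(u,p)$ would be bounded, contrary to Lemma 3.2. Hence $S_N\to\infty$.

**Case 1.** There is $\kappa>0$ with $h_N^2\ge\kappa S_N$ for all large $N$.

Then $h_N\to\infty$, and $S_{N+1}\ge(1+\kappa)S_N$ for large $N$. By (2.4),

$$\|u(NP)-u(0)\|\le C\sum_{j<N}\sqrt{S_{j+1}}=O\big(\sqrt{S_N}\big)=O(h_N).$$

Normalize at the times $NP$ and apply Lemma 2.3(2). The points $(u(0)-u(NP))/h_N$ are bounded, and the rescaled gradients at these points tend to zero. So the limit function has a minimizer.

For $i\ge1$ and large $N$ we have $h_{N+i}^2\ge\kappa S_{N+i}\ge\kappa h_N^2$. The limit trajectory therefore satisfies $\hat\sigma(iP)^2\ge\kappa$ for every $i\ge1$. This contradicts (2.9).

**Case 2.** Along a subsequence, $h_N^2/S_N\to0$.

The function $(w_0,\dots,w_{N-1})\mapsto\sum_jf(w_j)$ belongs to $\mathcal F_L((H')^N)$. By periodicity,

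$$t\mapsto\big(x(jP+t),\,p(jP+t)\big)_{0\le j<N}$$

is one of its trajectories. Its value of $\sigma(0)^2$ is $S_N$. Normalize at time $0$, and apply Lemma 2.3(2) along the subsequence. The limit satisfies

$$\hat\sigma(iP)^2=\lim\frac{S_{N+i}-S_i}{S_N}\ge1\qquad(i=0,1,2,\dots). \tag{3.5}$$

Let $\psi(t)=f(y(t))-\|g(t)\|^2/(2L)$, and define $\hat\psi$ in the same way for the limit. The original trajectory is stalled, so (2.3) and (2.4) give

$$\psi(NP+t)\ge E(0)-C_t\,h_N^2.$$

The sum over $j$ telescopes, and for every $t\ge0$ we obtain

$$\hat\psi(t+P)-\hat\psi(t)=\lim\frac{\psi(NP+t)-\psi(t)}{S_N}\ge0 .$$

Hence $\hat\psi$ attains its infimum at a point of $[0,P]$. Apply Lemma 2.2 to $K=\{\hat y(t):t\ge0\}$. It shows that the limit curve is also a trajectory of a function with a minimizer. Therefore $\hat g\to0$ and $\hat p\to0$. By (2.3), $\hat\sigma\to0$, which contradicts (3.5). □

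### 3.3. Descent and convergence

*Proof of Theorem 3.1(1).* Suppose that no $T$ works. Then for every $k$ there are a function, a perturbed trajectory and a time $s$ such that

$$E(t)>E(s)-\frac{\sigma(s)^2}k+k\int_s^t\|e\|^2\qquad\text{for all }t\in[s+1,s+k].$$

For large $k$, (2.4) at $t=s+1$ excludes $\sigma(s)=0$. Normalize at $s$. For fixed $t\ge1$ and $k\ge t$ we obtain

$$k\int_0^t\|e_k\|^2-\frac1k<E_k(t)-E_k(0)\le C_t\Big(1+\int_0^t\|e_k\|^2\Big).$$

It follows that $\int_0^t\|e_k\|^2\to0$. The limit given by Lemma 2.3 is a stalled trajectory, contrary to Proposition 3.3 or 3.4.

In case (B) the space may vary with $k$ in this argument. So one value of $T$ works for all Hilbert spaces. □

*Proof of Theorem 3.1(2)–(4).* We first derive an inequality for perturbed trajectories. Put $s_0=0$, and let $s_{j+1}\in[s_j+1,s_j+T]$ be a time given by (3.1) for $s=s_j$. Write $u_j,E_j,\sigma_j$ for the values at $s_j$, and put $\eta_j^2=\int_{s_j}^{s_{j+1}}\|e\|^2$.

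Fix $z\in X_*$ and integrate (2.6) from $s_j$ to $s_{j+1}$. Using (2.4) and (H3), we get

$$\|u_{j+1}-z\|^2\le\|u_j-z\|^2-2a_0(E_j-f_*)+2\int_{s_j}^{s_{j+1}}a\langle e,z-u_j\rangle+C'(\sigma_j^2+\eta_j^2).$$

Put $\Gamma=(C'+1)T$ and $V_j=\|u_j-z\|^2+\Gamma(E_j-f_*)$. Adding $\Gamma$ times (3.1) gives

$$V_{j+1}\le V_j-2a_0(E_j-f_*)-\sigma_j^2+2\int_{s_j}^{s_{j+1}}a\langle e,z-u_j\rangle+C\eta_j^2. \tag{3.6}$$

Now let $e=0$. The sequence $E_j$ is nonincreasing, and $\sum_j(E_j-f_*)\le V_0/(2a_0)$. Hence $(j+1)(E_j-f_*)$ is at most $V_0/(2a_0)$ and tends to zero. If $z$ is the projection of $x(0)$ onto $X_*$, then $V_0\le CR^2$.

For $t\in[s_j,s_{j+1}]$ we have $t\le(j+1)T$. Moreover, (2.3), (2.4) and (2.8) give

$$\big(f(x(t))-f_*\big)+\big(f(y(t))-f_*\big)+\sigma(t)^2+\|x(t)-u_j\|^2\le C(E_j-f_*). \tag{3.7}$$

This proves (3), and shows that $p,\dot x,\dot p\to0$.

Since $V_j$ is nonincreasing, $\|u_j-z\|$ converges for every $z\in X_*$. Since $f(u_j)\to f_*$, every weak sequential cluster point of $u_j$ lies in $X_*$. By Opial's lemma [19], these two facts imply that $u_j$ converges weakly to a point of $X_*$. With (3.7), this proves (2).

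Under the hypothesis of (4), $\sigma_j^2\ge c_1\mu(E_j-f_*)$, where $c_1=\min(2,1/L)$. So (3.1) gives $E_{j+1}-f_*\le(1-c_1\mu/T)(E_j-f_*)$. Now (4) follows from (3.7). □

### 3.4. The regularized model

Once (3.6) is available, we can adapt the reasoning used for the gradient flow in [8].

*Proof of Theorem 3.1(5).* Use (3.6) with $z=x_*$. In this proof, constants and terms $o(1)$ may depend on $f$ and on the perturbed trajectory. Put $\Lambda_j=\int_{s_j}^{s_{j+1}}a\lambda$. Then

$$\Lambda_j\to0,\qquad\sum_j\Lambda_j=\infty,\qquad\int_{s_j}^{s_{j+1}}\lambda^2\le o(1)\Lambda_j .$$

By (2.8), $\|u_j\|^2+\sigma_j^2\le C(1+V_j)$. On $[s_j,s_{j+1}]$, Lemma 2.1 and the assumption on $d$ give

$$\|y+d-u_j\|\le C(\sigma_j+\eta_j)+o(1)\sqrt{1+V_j}. \tag{3.8}$$

Hence $\eta_j^2\le o(1)\Lambda_j(1+V_j+\eta_j^2)$. For large $j$ the last term can be absorbed, so

$$\eta_j^2\le o(1)\Lambda_j(1+V_j).$$

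From (3.8), $\|z-u_j\|^2\le V_j$ and Young's inequality we obtain

$$2\int_{s_j}^{s_{j+1}}a\langle e,z-u_j\rangle\le2\Lambda_j\langle u_j,z-u_j\rangle+\sigma_j^2+o(1)\Lambda_j(1+V_j).$$

We have $2\langle u_j,z-u_j\rangle=\|z\|^2-\|u_j\|^2-\|u_j-z\|^2$, and $\Gamma\Lambda_j\le a_0$ for large $j$. So (3.6) yields

$$V_{j+1}\le(1-\Lambda_j)V_j+\Big[\Lambda_j\big(\|z\|^2-\|u_j\|^2\big)-a_0\big(f(u_j)-f_*\big)\Big]+o(1)\Lambda_j(1+V_j).$$

Fix $\varepsilon>0$. The set $\{w:\|w\|^2\le\|z\|^2-\varepsilon\}$ is weakly compact and contains no minimizer. Therefore $f-f_*$ has a positive lower bound on it. If $u_j$ lies in this set and $j$ is large, the bracket is nonpositive. If $u_j$ lies outside, the bracket is at most $\varepsilon\Lambda_j$. Thus, for large $j$,

$$V_{j+1}-4\varepsilon\le\big(1-\tfrac12\Lambda_j\big)(V_j-4\varepsilon).$$

Since $\sum_j\Lambda_j=\infty$, we get $\limsup V_j\le4\varepsilon$. As $\varepsilon$ is arbitrary, $V_j\to0$. Hence $u_j\to x_*$ and $\sigma_j,\eta_j\to0$. Lemma 2.1 gives $x(t),y(t)\to x_*$ and $p(t)\to0$. Finally $g\to0$, so $\dot x,\dot p\to0$. □

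## 4. Analysis and comparison of the models

### 4.1. Existence of parameters and of Lyapunov functions

In cases (A) and (B), Section 3 shows that a model is $L$-minimizing exactly when no function in $\mathcal F_L$ has a stalled trajectory. In case (B) this refers to all Hilbert spaces. Limits of normalized stalled trajectories are stalled, which has the following consequences.

**Corollary 4.1.**

1. *In case (A) or (B), every model has a threshold $L_*\in(0,\infty]$ such that it is $L$-minimizing if and only if $L<L_*$.*
2. *On $\mathbb R^n$, consider constant coefficients satisfying (H2) and (H3), with no rule. Those for which the model is $L$-minimizing form an open set.*
3. *On $\mathbb R^n$, consider a model $\Omega$ with no rule. Let $\Omega_\infty$ be the set of limits of $\omega_k(s_k+\cdot)$, where $\omega_k\in\Omega$ and $s_k\to\infty$. If $\Omega_\infty$ is $L$-minimizing, then so is $\Omega$.*

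*Proof.* (1) Consider the set of $L\ge0$ for which a stalled trajectory exists. It is closed by Lemma 2.3, and with any number it contains all larger numbers. It remains to exclude $L=0$. In that case $g$ is constant. If $g\ne0$, then $p$ is bounded and $f(u)\to-\infty$. If $g=0$, then $f$ is constant and $p\to0$. In either case $\sigma(0)>0$ implies $E(t)<E(0)$ for large $t$.

(2) Conditions (H2) and (H3) hold uniformly on a compact neighborhood of the given coefficient. Suppose that nonminimizing coefficients converge to it. By Lemma 2.3, their normalized stalled trajectories have a stalled limit. So the given coefficient is not minimizing.

(3) The set $\Omega_\infty$ satisfies (H1)–(H3). Repeat the proof of Theorem 3.1(1) with the additional requirement $s\ge k$. The stalled limit has its coefficient function in $\Omega_\infty$, which Proposition 3.3 excludes. Thus, for some $T$, (3.1) is available for all $s\ge T$. The argument leading to (3.7), started at $s_0=T$, gives $f(y(t))\to f_*$. □

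For example, consider the equation

$$x^{(m+1)}+d_mx^{(m)}+\dots+d_1\dot x+\nabla f\big(x+\ell_1\dot x+\dots+\ell_mx^{(m)}\big)=0,$$

where all roots of $s^m+d_ms^{m-1}+\dots+d_1$ have negative real part. It is a periodic model with $p=(\dot x,\dots,x^{(m)})$ and $a=1/d_1>0$. For $L<L_*$, all conclusions of Theorem 3.1 hold. For $L\ge L_*$, even the function values fail to tend to the minimum for some $f$.

Computer-assisted analyses such as [9, 21] search for Lyapunov functions built from function values and quadratic forms. For minimizing iterations with constant coefficients in infinite dimension, a function of this kind exists if enough consecutive steps are included.

**Corollary 4.2.** *Consider a discrete-time model with constant coefficients and no rule. It is $L$-minimizing on an infinite-dimensional Hilbert space if and only if there are $T\ge1$ and weights $1=q_0\ge q_1\ge\dots\ge q_{T-1}\ge0$ such that*

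$$W(t)=\sum_{i=0}^{T-1}q_iE(t+i)\qquad\text{satisfies}\qquad W(t+1)\le W(t)-\frac{\sigma(t)^2}T$$

*along every trajectory of every $f\in\mathcal F_L$.*

*Proof.* Let the model be minimizing, and take the $T$ of Theorem 3.1(1), valid in all Hilbert spaces. Let $Z\subset\mathbb R^T$ be the set of vectors

$$\big(E(t)-E(0)+\sigma(0)^2/T\big)_{t=1}^T$$

arising from trajectories. Direct sums and rescaling show that $Z$ is a convex cone. By (3.1), it misses the open positive orthant. Separation gives $w_t\ge0$ with $\sum_tw_t=1$ such that every trajectory satisfies

$$\sum_{t=1}^Tw_t\big(E(t)-E(0)\big)\le-\frac{\sigma(0)^2}T.$$

With $q_i=\sum_{t>i}w_t$, the left side is $W(1)-W(0)$. Shifting the trajectory gives the inequality at every time.

Conversely, $W$ is bounded below when $X_*\ne\emptyset$. So $\sigma$ and $g$ are square summable, and the next lemma applies. □

**Lemma 4.3.** *If $X_*\neq\emptyset$ and $\int_0^\infty\|g\|^2<\infty$ along a trajectory of any model, then $f(y(t))\to f_*$.*

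*Proof.* By (H2) and (2.3), $p$ and $\sigma$ are square integrable. By (2.4), $\sigma(t)^2\le C\int_{t-1}^t\sigma^2\to0$. For $z\in X_*$, (2.6) shows that $u$ is bounded. Hence $f(y)-f_*\le\|g\|\,\|y-z\|\to0$. □

### 4.2. Comparison with the Fletcher–Reeves models

**Corollary 4.4.** *Let $f\in\mathcal F_L(\mathbb R^n)$ have a minimizer. All conclusions of Theorem 3.1 hold for each of the following methods.*

1. *The differential systems (1.2), $\chi\in\{0,1\}$, where $\alpha$ and $-\beta$ are $C^1$ functions with values in a compact subset of $(0,\infty)$, and $\dot\alpha,\dot\beta\to0$.*
2. *The iteration*
$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=-\nabla f(x_{k+1})+\delta_kp_k,$$
*where $\delta_k\in[0,\bar\delta]$ is arbitrary, $\alpha_k$ minimizes $f(x_k+\alpha p_k)$ over a fixed compact interval $[\alpha_-,\alpha_+]$, and $0<L\alpha_-<2(1-\bar\delta)$.*

In (2), $\delta_k$ may be the Fletcher–Reeves quotient truncated at $\bar\delta$. The regularized iteration uses $f+\frac12\lambda(k)\|\cdot\|^2$ in both the line search and the new direction.

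*Proof.* (1) The closure of the shifts of the coefficients satisfies (H1)–(H3), with $a\ge\inf\alpha/\sup|\beta|$. By Corollary 4.1(3), it suffices to treat constants $\alpha>0$ and $\gamma=-\beta>0$. For $v=\dot x$ we have $\alpha g=-\dot v-\gamma v$, and so

$$\frac d{dt}\Big(\alpha f(y)+\frac{1+\chi\gamma}2\|v\|^2\Big)=-\gamma\|v\|^2-\chi\|\dot v\|^2 .$$

Thus $v\in L^2$, and also $\dot v\in L^2$ if $\chi=1$. If $\chi=0$, then $\ddot v+\gamma\dot v=-\alpha\dot g$ and $\|\dot g\|\le L\|v\|$ almost everywhere, so again $\dot v\in L^2$. Hence $g\in L^2$, and Lemma 4.3 applies.

(2) Let $\Omega$ correspond to all sequences in $[\alpha_-,\alpha_+]\times[0,\bar\delta]$. Conditions (H1)–(H3) hold, with $a\ge\alpha_-$. The line search is the rule

$$(\alpha-\alpha_k)\langle g(k),p_k\rangle\ge0\qquad\text{for all }k\text{ and all }\alpha\in[\alpha_-,\alpha_+].$$

For $k\ge1$ we have $\nabla f(x_k)=\delta_{k-1}p_{k-1}-p_k$. Comparison with the step $\alpha_-$ gives

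$$f(x_{k+1})-f(x_k)\le\frac{\alpha_-}2\Big(\bar\delta\|p_{k-1}\|^2-(2-\bar\delta-L\alpha_-)\|p_k\|^2\Big).$$

Summing shows that $p_k$ is square summable. So is $g(k)=\delta_kp_k-p_{k+1}$, and Lemma 4.3 applies. □

For the general model, [13, Proposition 3.2] requires the friction $-\beta-\dot\alpha/\alpha$ to be nonincreasing with infimum greater than $1$. It also requires $\lambda$ to be decreasing and eventually convex, with $\dot\lambda/(\alpha\lambda^2)\to0$. None of these conditions is needed in Corollary 4.4, and only the unregularized systems had to be examined. On the other hand, [13] allows $\alpha(t)\to0$ and locally Lipschitz gradients, which we do not treat.

### 4.3. The role of the assumptions

For constant coefficients and no rule, the structural assumptions lose nothing. Condition (H1) is automatic. Condition (H2) is necessary for $p\to0$, as $f=0$ shows. Given (H2), condition (H3) is necessary for minimization. To see this, take a Huber function whose gradient is a constant $\xi\ne0$ on a half-space $\langle w,\xi\rangle\ge\tau$. Start with $y$ in that half-space and $p=B^{-1}b\xi$. If $a\le0$, then $p$ stays constant and $\dot y=-a\xi$, so $f(y)$ never decreases.

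The order $1/t$ of the uniform bound cannot be improved. Start at a unit vector $x(0)$ with $p(0)=0$, and take the Huber function of $\langle\cdot,x(0)\rangle$ with maximal slope $\epsilon$. Then $\|x(t)-x(0)\|\le C\epsilon(1+t)$. For a given $t$, choose $\epsilon=c/(1+t)$ with $c$ small. This gives $f(x(t))-f_*\ge\epsilon/4$.

In case (B), weak convergence in Theorem 3.1(2) cannot be replaced by convergence in norm. Hundal [14] constructed a hyperplane and a closed convex cone for which alternating projections do not converge in norm. That iteration is the gradient method with step $1$ for half the squared distance to the cone, restricted to the hyperplane.

Closedness of $\Omega$ is also needed. Consider the discrete gradient method with steps

$$\theta(t)=\frac1L\Big(2-\frac1{4(t+1)}\Big).$$

The values and the distances to minimizers do not increase, and $\sum_t\|g(t)\|^2/(t+1)<\infty$. So this method and all its shifts are minimizing. For $f(x)=Lx^2/2$, however, the error has order $t^{-1/2}$. The limiting step $2/L$ is not minimizing.

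We do not know whether Theorem 3.1 holds in infinite dimension without periodicity, or whether (H3) can be weakened to positivity on average.
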